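\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,graphicx}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}

\title{A short existence proof for regular\\ row-column factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{regular row-column factorial design} of type $I_k(m,n;q)$ is an
$m\times n$ array in which all vectors of length $k$ over $q$ symbols appear
equally often, and in which every row and every column has the $q$ symbols
equally often in each vector position. Rahim and Cavenagh (2021) proved that,
for $m\le n$, such an array exists exactly when $q\mid m$, $q\mid n$ and
$q^k\mid mn$, apart from the exceptions $(k,q,m,n)=(2,6,6,6)$ and $k=q=m=2$,
$n\equiv2\pmod4$.

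We give a short proof of their theorem. One formula modulo $q$ settles every
case with $k\ge3$, without finite fields, product constructions or the prime
factorization of $q$. For $k=2$ we add a difference construction, a
$6\times6$ array and a parity count. The only result we quote is the classical
existence theorem for a pair of orthogonal Latin squares. It is used only when
$k=2$ and $m=n=q$, where the two theorems say the same thing.
\end{abstract}

\noindent\textbf{Keywords}: Row-column factorial design, frequency rectangle,
orthogonal Latin squares, method of differences.

\section{Introduction}

Throughout, $k$, $m$, $n$ and $q$ are positive integers and
$[q]=\{0,1,\dots,q-1\}$. Imagine a field divided into a $4\times4$ grid of
plots, on which four fertilizers are to be tested. Table~\ref{tab:first} gives
a plan in which the four digits in a cell say which fertilizers that plot
receives.

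\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cc|cc}
0000&0111&1001&1110\\
1111&1000&0110&0001\\\hline
0010&0101&1011&1100\\
1101&1010&0100&0011
\end{tabular}
\caption{An array of type $I_4(4,4;2)$.}
\label{tab:first}
\end{table}

All sixteen combinations are tried, and each fertilizer goes on half the plots
of any row or column. Additive row and column effects therefore cancel when
its main effect is estimated.

In general, an array of \emph{type} $I_k(m,n;q)$, or \emph{regular row-column
factorial design}, is an $m\times n$ array with entries in $[q]^k$ such that:
\begin{itemize}
\item each vector of $[q]^k$ fills $mn/q^k$ cells;
\item in each of the $k$ vector positions, each symbol appears $n/q$ times in
every row and $m/q$ times in every column.
\end{itemize}
The second property is called \emph{regularity}. Any set of $q$ symbols may
replace $[q]$. The definition forces
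\begin{equation}\label{eq:nec}
q\mid m,\qquad q\mid n,\qquad q^k\mid mn.
\end{equation}

These designs go back at least to Rao \cite{Rao}; their statistical background
is surveyed in \cite{Godolphin,RC}. For $q=2$ and dimensions that are powers
of $2$, constructions were given by Wang \cite{Wang} and existence was settled
by Godolphin \cite{Godolphin}. Rahim and Cavenagh then solved the general
problem.

\begin{theorem}[\cite{RC}]\label{thm:main}
Suppose $m\le n$. An array of type $I_k(m,n;q)$ exists if and only if
\eqref{eq:nec} holds and neither of the following does:
\begin{enumerate}
\item[(i)] $k=q=m=2$ and $n\equiv2\pmod4$;
\item[(ii)] $k=2$ and $q=m=n=6$.
\end{enumerate}
\end{theorem}

Our purpose is to prove Theorem~\ref{thm:main} more simply. For $k\ge3$, the
proof in \cite{RC} splits $q$ into prime powers and builds a design for each
from linear forms over a finite field. It gains a further coordinate, where
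needed, from a Sudoku-type Latin square, and recombines the pieces by
Kronecker products. We replace all of these steps by formula
\eqref{eq:formula} below. The formula works whenever $q$ is odd or $mn/q^2$ is
even, and for $k\ge3$ this is already implied by $q^k\mid mn$.

For $k=2$ the two coordinates of the array form a pair of \emph{orthogonal
frequency rectangles}. Here the proof in \cite{RC} quotes existence theorems
for orthogonal frequency squares \cite{LM} and rectangles \cite{FHM}, and
supplies a special $6\times18$ array. We use none of these. However, an array
of type $I_2(q,q;q)$ is by definition a superimposed pair of orthogonal Latin
squares. Thus Theorem~\ref{thm:main} includes the following result of Tarry
and of Bose, Shrikhande and Parker, on which the proof in \cite{RC} also
rests.

\begin{theorem}[\cite{BSP,Tarry}]\label{thm:mols}
Two orthogonal Latin squares of order $q$ exist if and only if
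$q\notin\{2,6\}$.
\end{theorem}

We do not reprove Theorem~\ref{thm:mols}. We invoke it only for the parameters
$k=2$, $m=n=q$, and we deduce no other case from it.

Sections~\ref{sec:cyclic} and~\ref{sec:diff} contain the two constructions.
Section~\ref{sec:two} treats $k=2$. Section~\ref{sec:rest} treats all other
$k$ and depends only on Section~\ref{sec:cyclic}.

\section{A cyclic construction}\label{sec:cyclic}

For odd $q$, the arrays $x+y$ and $x+2y$ over $\Z_q$ are the familiar
orthogonal Latin squares. For even $q$, a row of the second array contains
only half of the symbols, but the same row of $x+2y+1$ contains the other
half. This amounts to a standard difference matrix with three rows and index
two (see \cite{Jungnickel} for difference matrices), and the case $k=2$ of the
next theorem is contained in \cite{FHM}. Filling a design with cosets is also
standard; compare \cite[Section~3]{RC2}. Our observation is that the two
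arrays balance each other even when they are used to lay out \emph{different}
cosets in $\Z_q^k$, so that cosets can be assigned to $q\times q$ blocks
freely.

\begin{theorem}\label{thm:cyclic}
Let $k\ge2$, and let $a,b$ be positive integers with $q^{k-2}\mid ab$. If $q$
is odd or $ab$ is even, then there is an array of type $I_k(qa,qb;q)$.
\end{theorem}

\begin{proof}
Transposing if necessary, we may assume that $q$ is odd or $b$ is even. Divide
a $qa\times qb$ array into $q\times q$ blocks, indexed by
$(s,t)\in[a]\times[b]$. Label the blocks with vectors of $\Z_q^{k-2}$, in any
way that uses each vector $ab/q^{k-2}$ times. (For $k=2$ all labels are
empty.) If block $(s,t)$ has label $(c_2,\dots,c_{k-1})$, then in its row $x$
and column $y$, where $x,y\in[q]$, place
\begin{equation}\label{eq:formula}
(x+2y+t,\ \ x+y,\ \ x+y+c_2,\ \dots,\ x+y+c_{k-1})\pmod q.
\end{equation}

\emph{Vectors.} Let $(v_0,\dots,v_{k-1})\in\Z_q^k$. In block $(s,t)$ exactly
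one entry begins with $v_0,v_1$, namely that with $y\equiv v_0-v_1-t$ and
$x\equiv v_1-y$. This entry is the given vector precisely when the label is
$(v_2-v_1,\dots,v_{k-1}-v_1)$. So every vector occurs $ab/q^{k-2}$ times.

\emph{Columns.} Down a column of a block, each coordinate is $x$ plus a
constant, and so takes every value once.

\emph{Rows.} Along a row of a block, each coordinate except the first is $y$
plus a constant, and so takes every value once. If $q$ is odd, the first
coordinate also takes every value once. If $b$ is even, pair block $(s,t)$
with block $(s,t+1)$ for each even $t$. Along row $x$ of such a pair, the
first coordinate runs through the $2q$ consecutive integers starting at $x+t$,
and so takes every value modulo $q$ twice.
\end{proof}

\begin{example}
Take $q=a=b=2$ and $k=4$, and give block $(s,t)$ the label $(s,t)$. Then
\eqref{eq:formula} produces Table~\ref{tab:first}.
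\end{example}

\section{A difference construction}\label{sec:diff}

When $q$ is even we also need an array with an odd number of blocks. We obtain
one by Bose's method of differences \cite{Bose}, with one fixed point. The
existence of the arrays below is known \cite{FHM,RC}; they are equivalent to
resolvable transversal designs with three groups and index three, which belong
to the class studied by Assaf and Hartman \cite{AH}. The construction given
here needs no orthogonal Latin squares and treats $q=6$ like any other order.

\begin{lemma}\label{lem:three}
For every even $q\ge4$ there is an array of type $I_2(q,3q;q)$.
\end{lemma}

\begin{proof}
Put $p=q-1$, which is odd. We use $X=\Z_p\cup\{\infty\}$ both as the symbol
set and to index the rows, and record an entry $(u,v)$ in row $r$ as the
triple $(r,u,v)$. By a \emph{column} we mean a set of $q$ triples having each
element of $X$ once in each of the three positions. We must list $3q$ columns
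so that, in any two positions, every pair in $X^2$ occurs three times in
total. Indeed, this condition on $(r,u)$ and $(r,v)$ is regularity of the
rows, and on $(u,v)$ it says that every vector fills three cells.

For $t\in[3]$, let
\begin{align*}
C_t={}&\{(-i,\ i+2t,\ 2i+t): 2\le i\le p-1\}\\
&\cup\{(0,2t,\infty),\ (\infty,1+2t,2+t),\ (-1,\infty,t)\}.
\end{align*}
This is a column: in each position, the last three triples supply $\infty$ and
the two values belonging to $i=0,1$. Let $g\in\Z_p$ translate a triple by
adding $g$ to its finite coordinates. Our list consists of the $p$ translates
of each $C_t$ and three more columns. Each of these three consists of
$(\infty,\infty,\infty)$ and the $p$ translates of one of
\[
w_0=(0,2,0),\qquad w_1=(0,4,4),\qquad w_2=(0,6,5).
\]
This gives $3p+3=3q$ columns.

Fix two positions. The pair $(\infty,\infty)$ occurs once in each of the last
three columns and nowhere else. A pair with exactly one $\infty$ occurs once
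among the translates of each $C_t$ and nowhere else. A pair of finite elements
occurs as often as its difference does in $C_0,C_1,C_2,w_0,w_1,w_2$. These
differences are as follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
 & 2\le i\le p-1,\ t\in[3] & \text{triples containing }\infty & w_0,w_1,w_2\\
\hline
u-r & 2i+2t & 0,\ 2,\ 4  & 2,\ 4,\ 6\\
v-u & i-t   & 1,\ 0,\ -1 & -2,\ 0,\ -1\\
v-r & 3i+t  & 1,\ 2,\ 3  & 0,\ 4,\ 5
\end{array}
\]
In each line, the six numbers are exactly the values that the expression takes
for $i\in\{0,1\}$ and $t\in[3]$. So the full lists of differences are $2i+2t$,
$i-t$ and $3i+t$, with $i\in[p]$ and $t\in[3]$. The first two cover $\Z_p$
once for each $t$, and the third is $0,1,\dots,3p-1$. Thus each list covers
$\Z_p$ three times.
\end{proof}

\begin{example}
For $q=6$ the construction gives Table~\ref{tab:six}, with the rows in the
order $0,1,2,3,4,\infty$.
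\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.2}
\resizebox{\textwidth}{!}{$
\begin{array}{ccccc|ccccc|ccccc|ccc}
0\infty&\infty1&41&14&32& 2\infty&\infty2&12&30&03& 4\infty&\infty3&33&01&24& 20&44&10\\
43&1\infty&\infty2&02&20& 14&3\infty&\infty3&23&41& 30&0\infty&\infty4&44&12& 31&00&21\\
31&04&2\infty&\infty3&13& 02&20&4\infty&\infty4&34& 23&41&1\infty&\infty0&00& 42&11&32\\
24&42&10&3\infty&\infty4& 40&13&31&0\infty&\infty0& 11&34&02&2\infty&\infty1& 03&22&43\\
\infty0&30&03&21&4\infty& \infty1&01&24&42&1\infty& \infty2&22&40&13&3\infty& 14&33&04\\
12&23&34&40&01& 33&44&00&11&22& 04&10&21&32&43& \infty\infty&\infty\infty&\infty\infty
\end{array}$}
\caption{The array of type $I_2(6,18;6)$ from Lemma~\ref{lem:three}.}
\label{tab:six}
\end{table}
\end{example}

\section{The case $k=2$}\label{sec:two}

Assume \eqref{eq:nec} and write $m=qa$ and $n=qb$, where $a\le b$. If $q$ is
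odd or $ab$ is even, then neither exception applies and
Theorem~\ref{thm:cyclic} gives the array. So let $q$ be even and let $a$ and
$b$ be odd. The obstruction in Case~I and the use of juxtaposition in Case~III
both appear in \cite[Section~4]{RC}.

\medskip
\textbf{Case I:} $q=2$ and $a=1$. This is exception (i). Suppose the array
exists. By regularity each column is $\{00,11\}$ or $\{01,10\}$. Since $01$
occurs $b$ times, exactly $b$ columns are of the second kind. As $b$ is odd,
the digit $1$ appears an odd number of times in the top row. But regularity
makes this number $2b$, a contradiction.

\medskip
\textbf{Case II:} $q\ge4$ and $b=1$. Here $m=n=q$, and Theorem~\ref{thm:mols}
says that the array exists if and only if $q\ne6$. This accounts for exception
(ii).

\medskip
\textbf{Case III:} $q=2$ and $a\ge3$, or $q\ge4$ and $b\ge3$. Put
$(a_0,b_0)=(3,3)$ if $q=2$, and $(a_0,b_0)=(1,3)$ if $q\ge4$. An array of type
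$I_2(qa_0,qb_0;q)$ is given by Lemma~\ref{lem:three} if $q\ge4$, and by
\[
\begin{array}{ccc|ccc}
00&00&11&01&10&11\\
11&00&00&11&01&10\\
00&11&00&10&11&01\\\hline
01&10&11&01&10&00\\
11&01&10&00&01&10\\
10&11&01&10&00&01
\end{array}
\]
if $q=2$. (Each row and column here contains all four vectors, with $00,11$
repeated in the first three and $01,10$ repeated in the last three.)

The numbers $a-a_0$ and $b-b_0$ are even and non-negative. By
Theorem~\ref{thm:cyclic} we can therefore attach an array of type
$I_2(qa_0,q(b-b_0);q)$ on the right, and then one of type
$I_2(q(a-a_0),qb;q)$ underneath, omitting either if it is empty. Every piece
is regular and contains all vectors equally often, so the same is true of the
resulting $m\times n$ array.

\medskip
This proves Theorem~\ref{thm:main} for $k=2$.

\section{The case $k\ne2$}\label{sec:rest}

Again assume \eqref{eq:nec} and write $m=qa$ and $n=qb$. If $k=1$, place
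$i+j\pmod q$ in cell $(i,j)$. If $k\ge3$, then $q^{k-2}\mid ab$, and in
particular $q\mid ab$. Hence $q$ is odd or $ab$ is even, and
Theorem~\ref{thm:cyclic} gives an array of type $I_k(m,n;q)$.

Since \eqref{eq:nec} is necessary for every $k$, the proof of
Theorem~\ref{thm:main} is complete. \qed

\end{document}
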